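\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{Skip Connections Remove the Flat Valleys of Softmax}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flat valley of a loss function is a curve of critical points. Skip connections are widely believed to remove such degeneracies. We prove an exact form of this belief for networks built from the exponential function, with no regularizer and for arbitrary labels.

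Our starting point is the soft-residual regression problem of Song, Wang and Yin,
\begin{align*}
\| \langle \exp(Ax)+Ax, \one_n\rangle^{-1}(\exp(Ax)+Ax)-b\|_2^2 .
\end{align*}
For every $b$, and every $A$ of full column rank whose column space does not contain $\one_n$, this loss has finitely many critical points. If the skip term $Ax$ is deleted, then under the same hypotheses the set of global minimizers can be a copy of any nonempty algebraic subset of a sphere.

The mechanism works at any depth. In a residual network (ResNet) with softmax, sigmoid, tanh or exponential branches, trained under the squared loss, the codimension of the critical set is at least the rank of the readout times the rank of the features of \emph{all} layers taken together. Consequently, a deep sigmoid or tanh ResNet with fixed nonparallel inner weights, trained in every block on sufficiently many generic inputs, has finitely many critical points for every choice of labels. The proofs rest on an orthogonality law for backpropagation, which we derive from Ax's work on functional transcendence.
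\end{abstract}

\section{Introduction}\label{sec:intro}

Softmax units and skip connections appear side by side in most modern architectures. The first of them is often studied through the following problem.

\begin{definition}[Softmax regression, \cite{dls23}]\label{def:softmax}
For $t\in\R^n$, let $\softmax(t):=\langle\exp(t),\one_n\rangle^{-1}\exp(t)$. The softmax regression loss of $A\in\R^{n\times d}$ and $b\in\R^n$ is $x\mapsto 0.5\|\softmax(Ax)-b\|_2^2$.
\end{definition}

Song, Wang and Yin \cite{swy23} placed a skip connection around the exponential. We include a branch scale $h$ in their model.

\begin{definition}[Soft-residual regression, \cite{swy23}]\label{def:softres}
Let $A\in\R^{n\times d}$, $b\in\R^n$ and $h>0$. Put
\begin{align*}
u(x):=Ax+h\exp(Ax),\qquad \alpha(x):=\langle u(x),\one_n\rangle,\qquad f(x):=\alpha(x)^{-1}u(x).
\end{align*}
The soft-residual loss is $L(x):=0.5\|f(x)-b\|_2^2$, on the domain $\{x:\alpha(x)\neq0\}$.
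\end{definition}

The model of \cite{swy23} is the case $h=1$. Because of the normalization, a large $h$ means a weak skip, and softmax regression is the limit $h\to\infty$.

The aim of \cite{swy23} is to understand the landscape of this combination, and the multi-layer case is left there as a future direction. Their algorithm is a local Newton method that adds large diagonal weights to the Hessian, and their bounds on the Hessian of $L$ itself allow negative eigenvalues. The same approach works without the skip \cite{dls23}. This leaves a basic question open:
\begin{center}
\emph{What does the skip connection itself do to the landscape?}
\end{center}
We ask this both for Definition~\ref{def:softres} and for deep networks.

\begin{definition}[ResNet, after \cite{hzrs16}]\label{def:resnet}
A ResNet of depth $T$ and width $w$ maps an input $\xi$ to $UY_T(\xi)$, where
\begin{align*}
Y_0=V_0\xi,\qquad Y_j=Y_{j-1}+V_j\,\sigma_j(W_jY_{j-1}+\beta_j)\in\R^w\quad\text{for } j=1,\dots,T.
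\end{align*}
Each $\sigma_j:\R^{m_j}\to\R^{m_j}$ is softmax, or the entrywise sigmoid, $\tanh$ or $\exp$. Each of $V_j,W_j,\beta_j,U$ is either trained or fixed, and $\theta\in\R^p$ lists the trained entries. The loss on data $(\xi_i,b_i)_{i=1}^N$ is
\begin{align*}
\mathcal L(\theta):=0.5\sum_{i=1}^N\|UY_T(\xi_i)-b_i\|_2^2 .
\end{align*}
The \emph{feature matrix} $\Phi(\theta)$ has $N$ columns. Its $i$-th column stacks, over all trained $V_j$, the vector that $V_j$ multiplies on input $\xi_i$.
\end{definition}

Our answer is that the skip connection removes flat valleys. The formal statements are in Section~\ref{sec:main}.
\begin{itemize}
\item If $\rank A=d$ and $\one_n\notin\col(A)$, then the soft-residual loss has finitely many critical points, for every $b$ and every $h>0$. Under the same hypotheses, any closed connected smooth manifold can be a component of the set of global minimizers of softmax regression. An arbitrarily weak skip destroys all of these valleys.
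\item For every ResNet and every dataset, the critical points with $\rank U\cdot\rank\Phi\ge r$ form a set of dimension at most $p-r$. The features of every layer count toward this bound. For a natural class of deep networks with all blocks trained, it shows that the whole critical set is finite.
\item If the normalization is dropped, then for all but finitely many $h$ every critical point of the soft-residual loss has a nonsingular Hessian. The same holds for deep residual maps with small steps.
\end{itemize}

These statements depend on the transcendence of the exponential. For the polynomial residual map $u(x)=(x_1,x_2,0)+(0,0,x_1^2+x_2^2)$ and the target $(0,0,1)$, the squared loss is minimized on the circle $x_1^2+x_2^2=1/2$.

The main step of the proof is an orthogonality law. Along a valley, the signal backpropagated through the exponentials at one point is orthogonal to the change in their arguments between \emph{any} two points. This separates the part of the gradient that passes through the exponentials from the part that passes through the skip paths. The second part is the gradient of a least squares problem, and its curvature rules out the valley.

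\paragraph{Roadmap}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:preli} collects definitions and standard facts. Sections~\ref{sec:gradient} and~\ref{sec:hessian} give the two derivative identities that we need. Section~\ref{sec:isolated} proves the orthogonality law and a general finiteness criterion. Section~\ref{sec:apply} applies them to soft-residual regression and to ResNet. Section~\ref{sec:nonsingular} treats nonsingularity of the Hessian, and Section~\ref{sec:universal} constructs the valleys of softmax regression. Section~\ref{sec:main} assembles the theorems, and Section~\ref{sec:conclusion} discusses their limits.

\section{Related Work}\label{sec:related}

Four lines of research are relevant here.

\paragraph{Residual Neural Networks}
Orhan and Pitkow \cite{op18} argued that skip connections help by eliminating the singularities caused by dead, duplicated and linearly dependent units. Our results give this view a rigorous form, and they also exclude valleys created by the data. Earlier landscape theorems treat linear ResNets \cite{hm17}, compare local minima with linear predictors \cite{sha18,ysj19}, or remove spurious minima in a shallow teacher--student model with planar features \cite{zbgl26}. Generic identifiability of polynomial ResNets is studied in \cite{dmk26}. Identifiability concerns parameters that give the same function, whereas the predictions can change along a valley.

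\paragraph{Softmax Regression}
The analyses in \cite{dls23,swy23} bound the Hessian and its Lipschitz constant, and then run an approximate Newton method near a minimizer. They do not describe the critical set of the unregularized loss.

\paragraph{Critical Points and Regularization}
For a fixed embedded model, Sard's theorem makes the squared loss a Morse function for almost every target \cite{mil63}. This says nothing about a given target, and it does not distinguish softmax from its residual version. Regularizers with generic coefficients are used to isolate critical points in \cite{mcth18,bcl23}. Without regularization, Cooper computed the dimension of the set of global minimizers of over-parameterized networks \cite{coo21} and found large families of other critical points in feedforward networks \cite{coo20}. We know of no earlier theorem that uses skip connections to bound the dimension of the critical set of a nonlinear network for all labels.

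\paragraph{Functional Transcendence}
Lemma~\ref{lem:ax} is due to Ax \cite{ax71}; see also Rosenlicht \cite{ros76}. We include its short proof in the form that we use. The closest precedent for our method is the recent proof that Gaussian mixtures have finitely many modes, which applies Ax's theorem to exclude curves of critical points. See Am\'endola and Rodriguez \cite{ar26}, and Okuno \cite{oku26}, who credits the idea to Wang. In our setting the stationarity equations remain nonlinear in the weights after the exponentials are fixed. The new steps, Lemmas~\ref{lem:orth} and~\ref{lem:kernel}, avoid solving these equations.

\section{Preliminary}\label{sec:preli}

Section~\ref{sub:def} defines a class of networks that covers both of our models. Section~\ref{sub:facts} states the standard results on which the proofs rely.

\paragraph{Notations}
We write $[n]:=\{1,\dots,n\}$, $\one_n$ for the all-ones vector, and $\col(A)$ for the column space of $A$. Scalar functions and derivations act on vectors entrywise. The symbol $\langle\cdot,\cdot\rangle$ denotes the standard bilinear form over any field. An \emph{arc} is a nonconstant real-analytic map from an open interval to a Euclidean space. A \emph{valley} is an arc of critical points. A prime denotes the derivative with respect to the parameter $s$ of an arc.

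\subsection{Basic Definitions}\label{sub:def}

A function of $y\in\R_{>0}^m$ is \emph{regular} if it is a quotient of real polynomials whose denominator has no zero on $\R_{>0}^m$. Partial derivatives of regular functions are regular. Every activation in Definition~\ref{def:resnet} has the form $\sigma(t)=g(\exp(t))$ with $g$ regular.

\begin{definition}[Skip-affine network]\label{def:network}
A skip-affine network with parameter $x\in\R^d$ computes, for $e=1,\dots,m$ in order,
\begin{align*}
z_e=\langle H_e(y),x\rangle+k_e(y),\qquad y_e=\exp(z_e),
\end{align*}
where $H_e$ and $k_e$ are regular functions of $y_1,\dots,y_{e-1}$. Let $H$ be the matrix with rows $H_e^\top$. The output is
\begin{align*}
u=S(y)x+F(y)\in\R^n,
\end{align*}
where $S$ and $F$ have regular entries. The prediction is either $f=u$ (the unnormalized case), or $f=\alpha^{-1}u$ on the domain $\alpha:=\langle u,\one_n\rangle\ne0$ (the normalized case). The loss is $L(x):=0.5\|f-b\|_2^2$.
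\end{definition}

\begin{definition}[Frozen functions and skip Jacobian]\label{def:frozen}
Let $\wh z(x,y)$, $\wh f(x,y)$ and $\wh L(x,y)$ be the rational expressions for $z$, $f$ and $L$ above, with $x$ and $y$ treated as independent variables. The \emph{skip Jacobian} is $J(x):=\partial_x\wh f(x,y(x))$. Explicitly, $J=S$ in the unnormalized case, and
\begin{align*}
J=\alpha^{-1}(I_n-f\one_n^\top)S
\end{align*}
in the normalized case.
\end{definition}

Thus $J$ differentiates only along the paths from $x$ to the output that avoid every exponential.

\subsection{Basic Facts}\label{sub:facts}

A set or map is \emph{definable} if it is given by a first-order formula over $(\R,+,\cdot,<,\exp)$ with real constants. Our losses, their derivatives, and rank conditions on them are definable, jointly in the parameters and the data.

\begin{fact}[O-minimality, \cite{wil96,dm94,dri98}]\label{fac:omin}
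The following hold.
\begin{itemize}
\item Part 1. A definable set is a finite union of points and of analytically embedded open cubes. Its dimension is the largest dimension of a piece. In particular, a map that takes infinitely many values on a definable set is nonconstant along some arc in that set.
\item Part 2. If $g$ is a definable map on $\Sigma$ whose fibers have dimension at most $t$, then $\dim g(\Sigma)\le\dim\Sigma\le\dim g(\Sigma)+t$.
\item Part 3. A definable subset of $\R^k$ has dimension less than $k$ if and only if it has empty interior. Such a set has measure zero.
\item Part 4. In a definable family of sets, the sizes of the finite members are bounded.
\end{itemize}
\end{fact}

Fix an open interval, and let $\F$ be the field of quotients of real-analytic functions on it. An element of $\F$ can be evaluated outside a discrete set. Hence a nonconstant element is transcendental over $\R$, and $\langle v,v\rangle=0$ implies $v=0$ for $v\in\F^n$.

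A \emph{derivation} is an $\R$-linear map $D:\F\to\F$ with $D(ab)=aDb+bDa$. One example is $\partial:=\mathrm d/\mathrm ds$. Derivations form an $\F$-vector space that is closed under commutators. They obey the chain rule for rational functions, but they need not obey it for $\exp$.

\begin{fact}[Fields of characteristic zero]\label{fac:field}
The following hold.
\begin{itemize}
\item Part 1. The values of a derivation on a transcendence basis can be prescribed freely, and a derivation extends uniquely to an algebraic extension. In particular, if $D$ vanishes on a subfield, then it vanishes on every element algebraic over that subfield.
\item Part 2 (Newton--Puiseux). If $v$ is transcendental over a field $\Bbbk$ of characteristic zero, then every finite extension of $\Bbbk(v)$ embeds over $\Bbbk(v)$ into $\overline\Bbbk((v^{-1/q}))$ for some integer $q\ge1$.
\end{itemize}
\end{fact}

\section{Gradient}\label{sec:gradient}

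This section writes backpropagation as an identity that holds for every derivation. For a skip-affine network, define the \emph{backward signal} $a(x)\in\R^m$, in the order $e=m,\dots,1$, by
\begin{align}\label{eq:a}
a_e:=y_e\Big(\partial_{y_e}\wh L+\sum_{j>e}a_j\,\partial_{y_e}\wh z_j\Big).
\end{align}
Along an arc $x(s)$, all quantities of the network have entries in $\F$. The failure of a derivation $D$ to respect $y=\exp(z)$ is measured by the vector $\omega(D)\in\F^m$ with entries
\begin{align*}
\omega_e(D):=Dz_e-\frac{Dy_e}{y_e}.
\end{align*}

\begin{lemma}\label{lem:gradient}
For every skip-affine network, we have
\begin{itemize}
\item Part 1. $\nabla L=\partial_x\wh L+H^\top a$.
\item Part 2. Along any arc, $DL=\langle\nabla L,Dx\rangle-\langle a,\omega(D)\rangle$ for every derivation $D$.
\end{itemize}
\end{lemma}

\begin{proof}
For any operator $D$ that obeys the chain rule for rational functions,
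\begin{align*}
DL+\langle a,Dz\rangle
&=\langle\partial_x\wh L+H^\top a,Dx\rangle+\sum_{e=1}^m\Big(\partial_{y_e}\wh L+\sum_{j>e}a_j\,\partial_{y_e}\wh z_j\Big)Dy_e\\
&=\langle\partial_x\wh L+H^\top a,Dx\rangle+\sum_{e=1}^m a_e\frac{Dy_e}{y_e},
\end{align*}
where the first step applies the chain rule to $\wh L$ and to each $\wh z_j$, and the second step uses Eq.~\eqref{eq:a}.

{\bf Proof of Part 1.} Take for $D$ the ordinary partial derivative in $x_i$ on the domain of $L$. Then $Dz_e=Dy_e/y_e$, and the identity gives the $i$-th entry of the claim.

{\bf Proof of Part 2.} Take for $D$ a derivation of $\F$, and substitute Part 1.
\end{proof}

\section{Hessian}\label{sec:hessian}

The Hessian of $L$ has no fixed sign. This section shows that the Hessian of the frozen loss is a sum of squares in every direction orthogonal to the frozen gradient.

\begin{lemma}\label{lem:hessian}
Write $J=\partial_x\wh f$. As identities of rational functions in $(x,y,v)$, we have
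\begin{itemize}
\item Part 1. In the unnormalized case, $v^\top(\partial_x^2\wh L)v=\langle Jv,Jv\rangle$.
\item Part 2. In the normalized case, $v^\top(\partial_x^2\wh L)v=\langle Jv,Jv\rangle-2\alpha^{-1}\langle Sv,\one_n\rangle\langle\partial_x\wh L,v\rangle$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Proof of Part 1.} The function $\wh f$ is affine in $x$.

{\bf Proof of Part 2.} Let $\gamma:=\langle Sv,\one_n\rangle$, so that $\wh f(x+\epsilon v,y)=(u+\epsilon Sv)/(\alpha+\epsilon\gamma)$. At $\epsilon=0$, the first derivative of this expression is $Jv$ and the second is $-2\alpha^{-1}\gamma Jv$. Therefore
\begin{align*}
v^\top(\partial_x^2\wh L)v=\langle Jv,Jv\rangle-2\alpha^{-1}\gamma\langle \wh f-b,Jv\rangle .
\end{align*}
The last inner product equals $\langle\partial_x\wh L,v\rangle$.
\end{proof}

\section{Critical Points are Isolated}\label{sec:isolated}

Section~\ref{sub:ax} presents Ax's lemma. Section~\ref{sub:orth} derives the orthogonality law. Section~\ref{sub:kernel} shows that every valley produces a kernel vector of the skip Jacobian.

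\subsection{A Core Tool: Relations Among Exponentials}\label{sub:ax}

\begin{lemma}[\cite{ax71}]\label{lem:ax}
Let $z_1,\dots,z_m$ be real-analytic on an interval, and let $y=\exp(z)$. Define the $\F$-vector space
\begin{align*}
\mathcal N:=\{c\in\F^m:\langle c,\omega(D)\rangle=0\text{ for every derivation }D\}.
\end{align*}
Then we have
\begin{itemize}
\item Part 1. $\mathcal N$ has a basis of vectors $c\in\R^m$ for which $\langle c,z\rangle$ is constant.
\item Part 2. If $z$ is nonconstant, then some derivation satisfies $Dy=0$ and $Dz\ne0$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Proof of Part 1.} Let $\widetilde D:=\partial D-D\partial$. Then
\begin{align*}
(Dz_e)'=\widetilde Dz_e+D(z_e'),\qquad \Big(\frac{Dy_e}{y_e}\Big)'=\frac{\widetilde Dy_e}{y_e}+D\Big(\frac{y_e'}{y_e}\Big).
\end{align*}
Since $z_e'=y_e'/y_e$, subtracting gives $\omega(D)'=\omega(\widetilde D)$. Differentiating $\langle c,\omega(D)\rangle=0$ therefore shows that $c\in\mathcal N$ implies $c'\in\mathcal N$.

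Let $c$ belong to the reduced row echelon basis of $\mathcal N$. The vector $c'\in\mathcal N$ vanishes in every pivot position, so $c'=0$ and $c\in\R^m$.

Suppose that $v:=\langle c,z\rangle$ is nonconstant. Extend it to a transcendence basis of $\F$ over $\R$, and let $\Bbbk$ be the field generated over $\R$ by the other basis elements. Let $D$ be the derivation that vanishes on $\Bbbk$ and has $Dv=1$. Since $c\in\mathcal N$,
\begin{align}\label{eq:log}
1=\sum_{e=1}^m c_e\frac{Dy_e}{y_e}.
\end{align}
Expand the $y_e$ as Puiseux series in $1/v$, using Part 2 of Fact~\ref{fac:field}. By uniqueness of extensions, $D$ acts on them as termwise differentiation in $v$. The logarithmic derivative of a nonzero series in $1/v$ contains only exponents of $v$ that are at most $-1$. This contradicts Eq.~\eqref{eq:log}.

{\bf Proof of Part 2.} Let $\Lambda(D):=(Dy_e/y_e)_{e\in[m]}$. Both $\Lambda$ and $\omega$ are $\F$-linear maps from derivations to $\F^m$, and $\im\omega=\mathcal N^\perp$. For each basis vector $c$ from Part 1,
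\begin{align*}
\langle c,\Lambda(D)\rangle=D\langle c,z\rangle-\langle c,\omega(D)\rangle=0 .
\end{align*}
Hence $\im\Lambda\subseteq\im\omega$.

If the claim fails, then $\ker\Lambda\subseteq\ker\omega$. So $\omega$ is the composition of $\Lambda$ with a linear surjection $\im\Lambda\to\im\omega$. Comparing dimensions shows that this surjection is injective, and thus $\ker\omega=\ker\Lambda$. But $\omega(\partial)=0$, while $\Lambda(\partial)=z'\neq0$.
\end{proof}

\subsection{Orthogonality Along a Valley}\label{sub:orth}

For a valley $x(s)$ of a skip-affine network, let $Z\subseteq\R^m$ be the real span of all differences $z(s_1)-z(s_2)$. A real vector $c$ lies in $Z^\perp$ exactly when $\langle c,z\rangle$ is constant.

\begin{lemma}[Orthogonality law]\label{lem:orth}
Along every valley, we have
\begin{itemize}
\item Part 1. $a(s)\in Z^\perp$ for every $s$.
\item Part 2. $\langle a,D^jz\rangle=0$ for every derivation $D$ and every $j\ge1$.
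\end{itemize}
\end{lemma}

\begin{proof}
Along a valley $\nabla L=0$, so $L$ is a real constant and $DL=0$ for every derivation. Part 2 of Lemma~\ref{lem:gradient} then gives $a\in\mathcal N$. By Part 1 of Lemma~\ref{lem:ax}, $a$ is an $\F$-linear combination of real vectors $c\in Z^\perp$. This proves Part 1. Each such vector satisfies $\langle c,D^jz\rangle=D^j\langle c,z\rangle=0$, which proves Part 2.
\end{proof}

\subsection{From a Valley to a Kernel Vector}\label{sub:kernel}

\begin{lemma}\label{lem:kernel}
For every skip-affine network and every target $b$, we have
\begin{itemize}
\item Part 1. Along every valley there is a nonzero $v\in\F^d$ such that $Jv=0$, and $\langle c,Hv\rangle=0$ for all $c\in Z^\perp$.
\item Part 2. The loss $L$ has only finitely many critical points at which $\rank J=d$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Proof of Part 1.} If $z$ is constant, let $D:=\partial$. Otherwise take $D$ from Part 2 of Lemma~\ref{lem:ax}. In both cases $Dy=0$, so $D$ vanishes on every regular function of $y$. From $z=H(y)x+k(y)$ we obtain
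\begin{align}\label{eq:Dz}
D^jz=HD^jx\qquad\text{for all }j\ge1 .
\end{align}
Put $v:=Dx$. It is nonzero, in the first case because $x$ is nonconstant, and in the second case because $Hv=Dz\ne0$. For $c\in Z^\perp$ we have $\langle c,Hv\rangle=D\langle c,z\rangle=0$.

For $j=1,2$,
\begin{align}\label{eq:first}
\langle\partial_x\wh L,D^jx\rangle=-\langle a,HD^jx\rangle=-\langle a,D^jz\rangle=0,
\end{align}
where the first step uses $\nabla L=0$ and Part 1 of Lemma~\ref{lem:gradient}, the second step uses Eq.~\eqref{eq:Dz}, and the last step uses Part 2 of Lemma~\ref{lem:orth}. Consequently,
\begin{align*}
0=D\langle\partial_x\wh L,v\rangle
=v^\top(\partial_x^2\wh L)v+\langle\partial_x\wh L,D^2x\rangle
=\langle Jv,Jv\rangle,
\end{align*}
where the first step uses Eq.~\eqref{eq:first} with $j=1$, the second step uses the chain rule and $Dy=0$, and the last step uses Lemma~\ref{lem:hessian} together with both cases of Eq.~\eqref{eq:first}. Hence $Jv=0$.

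{\bf Proof of Part 2.} The set in question is definable. If it were infinite, it would contain an arc by Part 1 of Fact~\ref{fac:omin}. Evaluating the vector $v$ from Part 1 at a point where it is defined and nonzero would contradict $\rank J=d$.
\end{proof}

\section{Skip Connections Remove Valleys}\label{sec:apply}

Section~\ref{sub:softres} handles soft-residual regression. Section~\ref{sub:resnet} bounds the dimension of the critical set of a ResNet. Section~\ref{sub:features} shows that skip connections also keep the features independent.

\subsection{Soft-Residual Regression}\label{sub:softres}

Definition~\ref{def:softres} is the normalized skip-affine network with $H=S=A$, $k=0$ and $F(y)=hy$. Its skip Jacobian has a kernel whenever $u\in\col(A)$, so Part 2 of Lemma~\ref{lem:kernel} is not enough. We use Part 1 instead.

\begin{lemma}\label{lem:softres}
Let $\rank A=d$, and suppose that the soft-residual loss has a valley. Then we have
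\begin{itemize}
\item Part 1. The prediction $f$ is constant along the valley.
\item Part 2. $\one_n\in\col(A)$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Proof of Part 1.} Take $v$ from Lemma~\ref{lem:kernel}. The equation $Jv=0$ says that $Av=\langle Av,\one_n\rangle f$. Since $Av\ne0$, the scalar $\langle Av,\one_n\rangle\in\F$ is nonzero. As $Av$ is orthogonal to $Z^\perp$, so is $f$. Therefore $f(s)\in Z$ for every $s$.

Fix $s_1,s_2$, and let $\Delta:=f(s_1)-f(s_2)$. Then $\Delta\in Z$ and $\langle\Delta,\one_n\rangle=0$. Since $z=Ax$, we have $Z\subseteq\col(A)$, so $\Delta=A\eta$ for some $\eta\in\R^d$. At every $s$,
\begin{align*}
0=\langle\nabla L,\eta\rangle
=\langle f-b,J\eta\rangle+\langle a,\Delta\rangle
=\alpha^{-1}\langle f-b,\Delta\rangle,
\end{align*}
where the second step uses Part 1 of Lemma~\ref{lem:gradient}, and the last step uses $\langle\Delta,\one_n\rangle=0$ and Part 1 of Lemma~\ref{lem:orth}. So $\langle f(s)-b,\Delta\rangle=0$ at both $s_1$ and $s_2$. Subtracting gives $\|\Delta\|_2^2=0$.

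{\bf Proof of Part 2.} The map $t\mapsto t+he^t$ is a bijection of $\R$ with positive derivative. Its inverse $\psi$ is real-analytic on $\R$, and $\psi(0)<0$.

Let $\overline f$ be the constant prediction, so that $Ax(s)=\psi(\alpha(s)\overline f)$. Since $Ax(s)$ is nonconstant, so is $\alpha(s)$. Hence $\psi(\rho\overline f)\in\col(A)$ for all $\rho$ in an interval, and by analyticity for all $\rho\in\R$. Taking $\rho=0$ gives $\psi(0)\one_n\in\col(A)$.
\end{proof}

\subsection{ResNet of Any Depth}\label{sub:resnet}

\begin{lemma}\label{lem:dimension}
For every ResNet, every dataset and every integer $r\in[p]$, the set
\begin{align*}
\Sigma_r:=\{\theta:\nabla\mathcal L(\theta)=0,\ \rank U\cdot\rank\Phi(\theta)\ge r\}
\end{align*}
has dimension at most $p-r$.
\end{lemma}

\begin{proof}
Write $\sigma_j(t)=g_j(\exp(t))$ with $g_j$ regular. Let $z_{j,i}$ be the argument of $\sigma_j$ on input $\xi_i$, and let $y_{j,i}:=\exp(z_{j,i})$. Unrolling the skip connections gives
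\begin{align*}
z_{j,i}&=W_j\Big(V_0\xi_i+\sum_{l=1}^{j-1}V_l\,g_l(y_{l,i})\Big)+\beta_j,\\
UY_T(\xi_i)&=U\Big(V_0\xi_i+\sum_{l=1}^{T}V_l\,g_l(y_{l,i})\Big).
\end{align*}
Let $V$ be the concatenation of the trained $V_j$. For fixed $W_j,\beta_j,U$, these formulas describe an unnormalized skip-affine network in the entries of $V$. Its skip Jacobian is the map $\dot V\mapsto U\dot V\Phi$. The matrix of this map is $\Phi^\top\otimes U$, which has rank $\rank U\cdot\rank\Phi$.

For a set $I$ of $r$ entries of $V$, let $\Sigma_I$ be the set of critical points at which the columns of $\Phi^\top\otimes U$ indexed by $I$ are independent. These finitely many definable sets cover $\Sigma_r$.

Fix all coordinates of $\theta$ outside $I$. The network is skip-affine in the remaining $r$ coordinates, since the fixed ones can be absorbed into $k$ and $F$. Every point of $\Sigma_I$ in this slice is critical for the restricted loss, and the restricted skip Jacobian has rank $r$ there. By Part 2 of Lemma~\ref{lem:kernel}, the slice contains finitely many such points.

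So the projection $\Sigma_I\to\R^{p-r}$ that forgets the coordinates in $I$ has finite fibers. Part 2 of Fact~\ref{fac:omin} gives $\dim\Sigma_I\le p-r$.
\end{proof}

\subsection{Features are Independent}\label{sub:features}

\begin{lemma}\label{lem:features}
Consider a ResNet with sigmoid or $\tanh$ activations and $V_0=U=I_w$, in which exactly $V_1,\dots,V_T$ are trained. Let $M:=\sum_{j=1}^T m_j$. Suppose that the $M$ rows of $W_1,\dots,W_T$ are nonzero and pairwise nonparallel, and that $N\ge(w+1)M$.

Then, for almost every $(\xi_1,\dots,\xi_N)\in\R^{wN}$, we have $\rank\Phi(\theta)=M$ for all $\theta$.
\end{lemma}

\begin{proof}
Let $\phi(\theta,\xi)\in\R^M$ list the hidden units on input $\xi$, and let $\nu_1,\dots,\nu_M$ be the corresponding rows of the $W_j$. We first show that, for every $\theta$ and every $c\ne0$, the function $\xi\mapsto\langle c,\phi(\theta,\xi)\rangle$ is not identically zero.

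The activations are bounded, so $Y_j(\xi)-\xi$ is bounded in $\xi$. Let $\zeta$ avoid all hyperplanes $\nu_l^\perp$. As $\rho\to\infty$, the unit $\phi_l(\theta,\rho\zeta)$ tends to the upper or lower limit of its activation, according to the sign of $\langle\nu_l,\zeta\rangle$. The hyperplanes are distinct, so for each $l$ there are two directions whose sign patterns differ only at $l$. If $\langle c,\phi(\theta,\cdot)\rangle$ vanished identically, subtracting the two limits would give $c_l=0$ for every $l$.

By analyticity and Part 3 of Fact~\ref{fac:omin}, the zero set of this function has dimension at most $w-1$. Now consider
\begin{align*}
\mathcal B:=\{(\theta,c,\xi_1,\dots,\xi_N):\|c\|_2=1,\ \langle c,\phi(\theta,\xi_i)\rangle=0\text{ for all }i\in[N]\}.
\end{align*}
We have
\begin{align*}
\dim\mathcal B\le wM+(M-1)+N(w-1)<wN,
\end{align*}
where the first step applies Part 2 of Fact~\ref{fac:omin} to the projection onto $(\theta,c)$, and the second step uses $N\ge(w+1)M$. So the projection of $\mathcal B$ onto the inputs has measure zero. For all other inputs, the rows of $\Phi(\theta)$ are independent for every $\theta$.
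\end{proof}

\section{Hessian is Nonsingular}\label{sec:nonsingular}

An isolated critical point can still have a singular Hessian. This section shows that, without normalization, this happens for only finitely many branch scales.

\begin{definition}[Residual map with step $h$]\label{def:step}
For $j\in[T]$, let $F_j:\R^n\to\R^n$ have the form $F_j(t)=g_j(\exp(C_jt))$, where $C_j$ is a matrix and $g_j$ is regular. Given $t_0=t$, put $t_j:=t_{j-1}+hF_j(t_{j-1})$ and $R_h(t):=t_T$. Let $P$ be the Jacobian of $R_h$, and define
\begin{align*}
L_h(x):=0.5\|R_h(Ax)-b\|_2^2,\qquad \mathcal H:=\{h>0:P+P^\top\succ0\text{ at every }t\}.
\end{align*}
\end{definition}

\begin{lemma}\label{lem:morse}
If $\rank A=d$, then only finitely many pairs $(x,h)\in\R^d\times\mathcal H$ satisfy both $\nabla L_h(x)=0$ and $\det\nabla^2L_h(x)=0$.
\end{lemma}

\begin{proof}
Let $z_j:=C_jt_{j-1}$, $y_j:=\exp(z_j)$ and $G(y):=\sum_j g_j(y_j)$, so that $R_h(t)=t+hG(y)$. Let $\mathcal P$ be the ring of polynomials in $h$ whose coefficients are regular functions of $y$. The Jacobians $P_j:=\partial t_j/\partial t$ satisfy $P_0=I_n$ and
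\begin{align*}
P_j=\big(I_n+h\,\partial g_j(y_j)\diag(y_j)C_j\big)P_{j-1},\qquad \frac{\partial y_j}{\partial t}=\diag(y_j)C_jP_{j-1}.
\end{align*}
By induction, $P-I_n$ has entries in $h\mathcal P$. By the chain rule, so do its derivatives in $t$. With $c:=Ax+hG-b$, it follows that
\begin{align}\label{eq:hess}
\nabla L_h=A^\top P^\top c,\qquad \nabla^2L_h=A^\top P^\top PA+h\sum_{i=1}^nc_iB_i,
\end{align}
for some matrices $B_i$ with entries in $\mathcal P$.

The set of pairs in the statement is definable. Suppose that it is infinite, so that it contains an arc $(x(s),h(s))$. Let $\F_0:=\R(y)\subseteq\F$. The matrix $Q:=A^\top P^\top A$ has a positive definite symmetric part, so it is invertible. The equation $\nabla L_h=0$ gives
\begin{align}\label{eq:solve}
x=Q^{-1}A^\top P^\top(b-hG).
\end{align}

Substitute Eq.~\eqref{eq:solve} into the Hessian in Eq.~\eqref{eq:hess}. Keeping $y$ fixed, replace $h$ by an indeterminate $\tau$ and take the determinant. The result is a rational function $\delta(\tau)\in\F_0(\tau)$ whose denominator is a power of $\det Q(\tau)$. This denominator is nonzero at $\tau=0$ and at $\tau=h$. Moreover,
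\begin{align*}
\delta(0)=\det(A^\top A)\ne0,\qquad \delta(h)=0 .
\end{align*}
Thus $h$ is a root of a nonzero polynomial over $\F_0$.

By Eq.~\eqref{eq:solve}, $x$ is algebraic over $\F_0$. So is each $z_j=C_j(Ax+h\sum_{l<j}g_l(y_l))$. By Part 1 of Fact~\ref{fac:field}, every derivation with $Dy=0$ has $Dz=0$. Part 2 of Lemma~\ref{lem:ax} now shows that $z$ is constant. Hence $\F_0=\R$, so $x$ and $h$ are constant, which contradicts the definition of an arc.
\end{proof}

\section{Softmax is Universal}\label{sec:universal}

This section shows that finiteness fails without the skip term, even when the target is a positive probability vector. We first create a sphere of minimizers, and then perturb the target to select a subset of it.

\begin{lemma}\label{lem:universal}
Let $d\ge2$, and let $\mathcal V$ be a nonempty real algebraic subset of the unit sphere in $\R^d$. There are an integer matrix $A\in\R^{n\times d}$ and a positive probability vector $b\in\R^n$ such that
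\begin{itemize}
\item Part 1. $\rank A=d$, $\one_n\notin\col(A)$, and $x\mapsto\softmax(Ax)$ is injective.
\item Part 2. The set of global minimizers of $\|\softmax(Ax)-b\|_2^2$ is the image of $\mathcal V$ under an analytic diffeomorphism defined on a neighborhood of $\mathcal V$.
\end{itemize}
\end{lemma}

\begin{proof}
Taking a sum of squares, choose a polynomial $\Psi\ge0$ on $\R^d$ with zero set $\mathcal V$. Let $r:=d+1$, choose an integer $k>\max\{\deg\Psi,\,4rd+1\}$, and put $n:=r^k$. Index the rows of $A$ by $[r]^k$, and set
\begin{align*}
(Ax)_{(i_1,\dots,i_k)}:=x_{i_1}+\dots+x_{i_k},\qquad\text{where }x_r:=0 .
\end{align*}
Then $\softmax(Ax)=\pi^{\otimes k}$ for $\pi:=\softmax(x_1,\dots,x_d,0)$. The map $x\mapsto\pi$ is an analytic diffeomorphism onto the open probability simplex.

{\bf Proof of Part 1.} The rows $(i,r,\dots,r)$ with $i\in[d]$ form $I_d$, and the row $(r,\dots,r)$ is zero. The tensor $\pi^{\otimes k}$ determines $\pi$, which is its marginal.

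{\bf Proof of Part 2.} Write $\pi=\one_r/r+\eta$, and identify $\one_r^\perp$ isometrically with $\R^d$. The ball $\|\eta\|_2\le\rho_0:=1/(2r)$ lies in the open simplex. Let $\zeta$ be uniform on the unit sphere of $\one_r^\perp$, let $\zeta_1$ be its first coordinate in $\R^d$, and define
\begin{align*}
b_0:=\E\big[(\one_r/r+\rho_0\zeta)^{\otimes k}\big].
\end{align*}
This is a positive probability vector. By rotational symmetry, $\|\pi^{\otimes k}-b_0\|_2^2=\Gamma(\|\eta\|_2)+\|b_0\|_2^2$, where
\begin{align*}
\Gamma(\rho):=(1/r+\rho^2)^k-2\E\big[(1/r+\rho\rho_0\zeta_1)^k\big].
\end{align*}
Since $\E\zeta_1=0$ and $\E\zeta_1^2=1/d$, we have $\Gamma'(0)=0$ and
\begin{align*}
\Gamma''(0)=2k\,r^{1-k}\Big(1-\frac{k-1}{4rd}\Big)<0 .
\end{align*}
For $\rho\ge\rho_0$,
\begin{align*}
\Gamma'(\rho)\ge2k(1/r+\rho^2)^{k-1}\big(\rho-\rho_0\E|\zeta_1|\big)>0,
\end{align*}
where the first step uses $|1/r+\rho\rho_0\zeta_1|\le1/r+\rho^2$, and the second step uses $\E|\zeta_1|<1$. So $\Gamma$ attains its minimum over $[0,\infty)$ at some $\rho_*\in(0,\rho_0)$.

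The polynomial $\Psi(\eta/\rho_*)$ has degree at most $k$ in $\pi$. Multiplying its terms by powers of $\langle\pi,\one_r\rangle=1$, we can write it as $\langle g,\pi^{\otimes k}\rangle$ for some $g\in\R^n$. Put
\begin{align*}
b:=b_0-\epsilon\big(g-n^{-1}\langle g,\one_n\rangle\one_n\big).
\end{align*}
For small $\epsilon>0$, this is a positive probability vector. Since $\langle\pi^{\otimes k},\one_n\rangle=1$,
\begin{align*}
\|\pi^{\otimes k}-b\|_2^2=\Gamma(\|\eta\|_2)+2\epsilon\,\Psi(\eta/\rho_*)+\text{constant}.
\end{align*}
Both variable terms attain their minima on $\rho_*\mathcal V$, and the second is larger everywhere else. So the global minimizers are exactly the points with $\eta\in\rho_*\mathcal V$.
\end{proof}

\section{Main Result}\label{sec:main}

The lemmas combine into three theorems. The first separates soft-residual regression from softmax regression.

\begin{theorem}[Main theorem, one layer]\label{thm:one}
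Let $A\in\R^{n\times d}$ have rank $d$, let $b\in\R^n$, and let $h>0$. For the soft-residual loss $L$ of Definition~\ref{def:softres}, we have
\begin{itemize}
\item Part 1. The prediction $f$ takes finitely many values on the critical set.
\item Part 2. If $\one_n\notin\col(A)$, then $L$ has finitely many critical points. Their number is bounded in terms of $n$ alone, and every local minimum is strict.
\end{itemize}
In contrast,
\begin{itemize}
\item Part 3. Every nonempty algebraic subset of a sphere is homeomorphic to the set of global minimizers of a softmax regression problem with $\rank A=d$, $\one_n\notin\col(A)$, and a positive probability vector $b$. These minimizers give pairwise distinct predictions.
\end{itemize}
\end{theorem}

\begin{proof}
Part 1 and the finiteness in Part 2 follow from Lemma~\ref{lem:softres} and Part 1 of Fact~\ref{fac:omin}. The bound follows from Part 4 of Fact~\ref{fac:omin} and $d\le n$. A local minimum that is not strict is a limit of other local minima, which finiteness excludes. Part 3 is Lemma~\ref{lem:universal}.
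\end{proof}

\begin{remark}
The condition in Part 2 is necessary: if $\one_n\in\col(A)$ and $b=\one_n/n$, then every $x$ with $Ax=\rho\one_n$ and $\rho>0$ has zero loss.

For Part 3, any compact real algebraic set can be scaled into the open unit ball and lifted to two disjoint copies on the sphere of one more coordinate. By the Nash--Tognoli theorem \cite{bcr98}, every closed smooth manifold is diffeomorphic to such an algebraic set. So every closed connected smooth manifold occurs as a component of the minimizers of softmax regression.
\end{remark}

\begin{theorem}[Main theorem, any depth]\label{thm:deep}
For the ResNet loss $\mathcal L$ of Definition~\ref{def:resnet}, we have
\begin{itemize}
\item Part 1. For every dataset, every choice of trained matrices and every $r\in[p]$, the critical points with $\rank U\cdot\rank\Phi\ge r$ form a set of dimension at most $p-r$.
\item Part 2. Suppose that only matrices $V_j$ are trained and that $U$ is injective. For every dataset, only finitely many critical points have a feature matrix with independent rows.
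\item Part 3. Under the hypotheses of Lemma~\ref{lem:features}, for almost every choice of inputs and for \emph{all} labels, $\mathcal L$ has finitely many critical points.
\end{itemize}
\end{theorem}

\begin{proof}
Part 1 is Lemma~\ref{lem:dimension}. In Part 2, $\rank U\cdot\rank\Phi=p$, and a definable set of dimension zero is finite. Part 3 follows from Part 2 and Lemma~\ref{lem:features}.
\end{proof}

\begin{remark}
Part 1 also covers over-parameterized networks in which every $V_j$, $W_j$ and $\beta_j$ is trained. Let $U=I_w$. Wherever the features of all layers together have rank $N$, every manifold of saddles or spurious minima has dimension at most $p-wN$, however narrow the individual blocks are. This bound is attained: the interpolating solutions have exactly this dimension wherever the Jacobian of the network is surjective.

The skip connections are needed. Delete the term $Y_{j-1}$ from the recursion of a $\tanh$ network with $T\ge3$. Then every point with $V_T=0$, $V_{T-1}=0$ and $\beta_T=0$ is critical, for every dataset and whatever the earlier features are. The codimension of this subspace does not grow with $T$ or $N$.
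\end{remark}

\begin{theorem}[Curvature without regularization]\label{thm:morse}
Let $\rank A=d$ and $b\in\R^n$, and let $L_h$ be as in Definition~\ref{def:step}. For all but finitely many $h\in\mathcal H$, the loss $L_h$ has finitely many critical points, each with a nonsingular Hessian. Thus every critical point is either a local minimum with a positive definite Hessian or has a direction of negative curvature. Moreover,
\begin{itemize}
\item Part 1. $\mathcal H=(0,\infty)$ for $R_h(t)=t+h\exp(t)$ and for $R_h(t)=t+h\softmax(t)$.
\item Part 2. If every $F_j$ is $\kappa$-Lipschitz, then $\mathcal H$ contains $(0,\ln2/(\kappa T))$.
\end{itemize}
\end{theorem}

\begin{proof}
Nonsingularity is Lemma~\ref{lem:morse}. Critical points with a nonsingular Hessian are isolated, and a discrete definable set is finite. Part 1 holds because the Jacobians of $\exp$ and $\softmax$ are symmetric and positive semidefinite. In Part 2, the spectral norm satisfies $\|P-I_n\|\le(1+h\kappa)^T-1<1$.
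\end{proof}

Since $L_h$ is analytic, its Hessian is locally Lipschitz. So, for these $h$, the curvature and smoothness conditions of the Newton analysis in \cite{swy23} hold near every local minimum of $L_h$, with no added weights.

\section{Conclusion}\label{sec:conclusion}

Adding $Ax$ to $\exp(Ax)$ changes the geometry of softmax regression. Without this term, the minimizers can have the topology of any closed manifold. With it, the critical set is finite for every target, apart from the rescalings that arise when $\one_n\in\col(A)$. In a deep ResNet, the same mechanism lets the features of every layer constrain the critical set.

The results are qualitative. They give no lower bound on the curvature and no running time, and they do not say that local minima are global. For the normalized loss we prove that critical points are isolated, but we do not prove the analogue of Theorem~\ref{thm:morse}, and we do not know whether it holds. Our argument also needs a squared loss and exponents that are affine in the skip variables. It therefore does not cover cross-entropy, self-attention between trained tokens, or layer normalization. Describing the valleys that survive in those settings is a natural next problem.

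\end{document}
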